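\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Eval}{\operatorname{Eval}}
\newcommand{\Tmix}{T_{\operatorname{mix}}}

\begin{document}
\title{A Short Proof of Slow Mixing for Gibbs Decoding of Reed--Muller Codes Below Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gibbs decoder samples from the posterior distribution of a message by
updating one message bit at a time. Xia, Kwan, and Wang showed that, for
Reed--Muller (RM) codes on a binary symmetric channel, some conditionally
typical received sequence makes its mixing time superpolynomial. We give a
short proof of their theorem which yields a lower bound exponential in the
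blocklength. As in their work, the channel is fixed, the codes have order at
least one and limiting rate below capacity, the generator matrix is the
monomial one, and mixing is measured from the worst initial state. The proof
uses one observation: flipping the constant coefficient of the message
complements the codeword. When the limiting rate is positive, the same
argument gives exponential mixing time for a random channel output with
probability tending to one.
\end{abstract}

\section{Introduction}

Reed--Muller (RM) codes go back to the work of Muller~\cite{Muller54} and
Reed~\cite{Reed54}, but their performance at constant rate was understood
only some sixty years later. Kudekar et al.~\cite{Kudekar17} proved that they
achieve capacity on the erasure channel. For general binary memoryless
symmetric channels, the error probability of Maximum a Posteriori (MAP)
decoding was shown to vanish below capacity by Reeves and
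Pfister~\cite{RP24} for bits, and by Abbe and Sandon~\cite{AS23} for blocks.
On the binary symmetric channel (BSC), these results do not supply an
efficient decoder. This makes it worthwhile to determine the running time of
natural candidates.

\subsection{Decoding by Posterior Sampling}

One candidate outputs a random message drawn from the posterior distribution.
Its error probability is at most twice that of MAP
decoding~\cite{Kudekar16,LCV17}, and the sample can be approximated by Markov
Chain Monte Carlo (MCMC). Decoders of this kind were proposed by
Neal~\cite{Neal01} and developed by Huang~\cite{Huang23}. The most basic of
them is the Gibbs decoder, which repeatedly resamples one message bit given
all the others.

The work closest to ours is that of Xia, Kwan, and Wang~\cite{XKW25}. Their
main theorem~\cite[Theorem~3]{XKW25} states that, for RM codes of length $n$
and limiting rate below the capacity of the BSC, there are conditionally
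typical received sequences on which the Gibbs decoder has mixing time
\begin{equation}\label{eq:old}
\Tmix=\Omega\Big(\exp\big(\sqrt n\,e^{-\sqrt{\log n}}\big)\Big).
\end{equation}
They design a received sequence for which the zero message is a deep local
maximum of the posterior. They verify this for every row of the generator
matrix by counting intersections of supports, and then estimate the order of
the code by a normal approximation. The bottleneck inequality for Markov
chains turns the resulting estimate into a bound on the mixing time.

Bottleneck arguments have also been applied to Gibbs samplers for integer
least squares~\cite{XDH12} and for expander codes~\cite{HGL24}. For a
Metropolis chain with a different target distribution, Farhi and
Jordan~\cite{FJ24} observed that heavy rows of a generator matrix can
obstruct convergence.

\subsection{Main Contribution}

We prove the theorem of~\cite{XKW25} by examining a single row of the
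generator matrix, the all-ones row. No local maximum has to be constructed,
and the intersection counts and the normal approximation are not needed. In
the same setting, the bound~\eqref{eq:old} improves to $e^{\Omega(n)}$. At
positive limiting rate below capacity, an exponential bound also holds with
high probability over the channel noise.

Like~\cite{XKW25}, we use the bottleneck inequality. Splitting the state
space in two and weighing energy against entropy on the boundary is a
standard method for spin systems~\cite[Chapter~15]{LP17}, and the
geometric-mean estimate below is the one familiar from the Bhattacharyya
bound. What we add is the choice of the split, together with the observation
that being below capacity is enough to control its boundary.

\section{Preliminaries}

\subsection{Reed--Muller (RM) Codes}

A \emph{message} of $\RM(r,m)$ is a multilinear polynomial
$f\in\F_2[z_1,\dots,z_m]$ of degree at most $r$. Its codeword $\Eval(f)$
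lists the values of $f$ at the $n=2^m$ points of $\F_2^m$. The message bits
are the
\[
k=\sum_{i=0}^{r}\binom mi\le (m+1)^r
\]
coefficients of $f$, and the rate is $k/n$. This is the encoding by the
monomial generator matrix used in~\cite{XKW25}.

Fix a crossover probability $0<p<\frac12$, and put
\[
\theta=\frac{p}{1-p}<1,\qquad B=2\sqrt{p(1-p)}<1 .
\]
The channel $\mathrm{BSC}(p)$ has Bhattacharyya parameter $B$ and capacity
$1-H(p)$, where $H$ is the binary entropy in bits. For a received sequence
$\mathbf y\in\F_2^n$, write $d(f)=d_H(\Eval(f),\mathbf y)$ for the Hamming
distance from the codeword of $f$ to $\mathbf y$. Under the uniform prior,
Bayes' rule gives the posterior
\[
\mu(f)=\theta^{d(f)}/Z,
\]
where $Z$ is a normalizing constant.

\subsection{Markov Chains and Mixing Time}

Let $P$ be an irreducible, aperiodic Markov chain on a finite set, with
stationary distribution $\mu$. Its \emph{mixing time} $\Tmix$ is the least
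$t$ such that, from every initial distribution, the law after $t$ steps is
within total variation distance $\frac14$ of $\mu$. The \emph{bottleneck
ratio} of a nonempty set $\mathcal S$ of states is
\[
\Phi(\mathcal S)=\frac{1}{\mu(\mathcal S)}
\sum_{s\in\mathcal S,\ s'\notin\mathcal S}\mu(s)P(s\to s').
\]

\begin{theorem}[{\cite[Theorem~7.4]{LP17}}]\label{thm:bottleneck}
If $0<\mu(\mathcal S)\le\frac12$, then $\Tmix\ge 1/(4\Phi(\mathcal S))$.
\end{theorem}

We recall the standard argument. Start the chain from $\mu$ conditioned on
$\mathcal S$. By stationarity, its law is at most $\mu/\mu(\mathcal S)$
pointwise at all times, so any given step exits $\mathcal S$ with probability
at most $\Phi(\mathcal S)$. At time $\Tmix$, however, the chain is outside
$\mathcal S$ with probability at least $\frac14$.

\subsection{Gibbs Decoding}

From the message $f$, the Gibbs decoder picks one of the $k$ monomials $g$
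uniformly at random. It moves to $f+g$ with probability
$\mu(f+g)/(\mu(f)+\mu(f+g))$, and otherwise stays at $f$. Hence
\begin{equation}\label{eq:flow}
\mu(f)P(f\to f+g)=\frac1k\cdot\frac{\mu(f)\,\mu(f+g)}{\mu(f)+\mu(f+g)} .
\end{equation}
The right side is symmetric in $f$ and $f+g$, so $\mu$ is stationary. All
bit flips and all self-loops have positive probability, so the chain is
irreducible and aperiodic.

\section{Main Results}

As in~\cite{XKW25}, the conditionally typical set
$\mathcal T^{(n)}_{\varepsilon}(Y|\mathbf x)$ consists of those
$\mathbf y\in\F_2^n$ with
$|d_H(\mathbf x,\mathbf y)-pn|\le\varepsilon pn$.

\begin{theorem}\label{thm:main}
Fix $0<p<\frac12$ and $0\le R<1-H(p)$. Let $\RM(r_j,m_j)$ be codes with
$r_j\ge1$ and $m_j\to\infty$ whose rates tend to $R$, and let $n_j=2^{m_j}$.
For every large $j$, there is a received sequence
$\mathbf y_j\in\mathcal T^{(n_j)}_{1/2}(Y|\mathbf 0)$ on which the Gibbs
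decoder has
\[
\Tmix\ge e^{cn_j},
\]
where $c>0$ depends only on $p$. If $R>0$, one may take $c=\ln(1/B)$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} implies \cite[Theorem~3]{XKW25}, with the zero
codeword as the channel input. The condition $r_j\ge1$ is left implicit in
that statement but is used in its proof. It holds automatically for large
$j$ when $R>0$. It cannot be dropped, since for $r=0$ there is one message
bit and the chain is stationary after one step.
\end{remark}

At positive rate, the received sequence need not be specially chosen.

\begin{theorem}\label{thm:random}
In the setting of Theorem~\ref{thm:main}, suppose that $R>0$. Send any
codeword of $\RM(r_j,m_j)$ through $\mathrm{BSC}(p)$. With probability
tending to one, the Gibbs decoder on the channel output has
$\Tmix\ge B^{-n_j+o(n_j)}$.
\end{theorem}

\begin{remark}
The possibility that the Gibbs decoder has polynomial average-case complexity
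is raised in \cite[Remark~1]{XKW25}. Theorem~\ref{thm:random} excludes this
for $0<R<1-H(p)$ when complexity is measured by the mixing time. Since the
mixing time refers to the worst initial state, neither theorem bounds the
decoding time from a particular initialization, such as the output of another
decoder.
\end{remark}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:random}}

We split the messages into two halves according to their constant
coefficient. A step from one half to the other complements the codeword, so
one end of the step is at distance at least $n/2$ from $\mathbf y$. The
following lemma shows that this is a bottleneck whenever both halves come
close to $\mathbf y$. A codeword of minimum weight will then ensure that they
do.

\begin{lemma}\label{lem:cut}
If two messages with different constant coefficients both satisfy
$d(f)\le D$, then
\[
\Tmix\ge 2^{-k}\,\theta^{D-n/2}.
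\]
\end{lemma}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:cut}}]
Let $\mathcal S$ be one of the two halves with $\mu(\mathcal S)\le\frac12$.
It contains one of the two given messages, so
$\mu(\mathcal S)\ge\theta^D/Z$. The only step that leaves $\mathcal S$ from
$f\in\mathcal S$ goes to $f+1$, and $d(f)+d(f+1)=n$. By~\eqref{eq:flow} and
the inequality $a+b\ge2\sqrt{ab}$,
\[
\mu(f)P(f\to f+1)\le\frac{\sqrt{\mu(f)\mu(f+1)}}{2}=\frac{\theta^{n/2}}{2Z}.
\]
Summing over the $2^{k-1}$ messages in $\mathcal S$ gives
$\Phi(\mathcal S)\le2^{k-2}\theta^{n/2-D}$. Now apply
Theorem~\ref{thm:bottleneck}.
\end{IEEEproof}

From now on we take $j$ large and omit it from the notation. In particular,
$k\le(1-H(p))n$. Since $2^{H(p)}=p^{-p}(1-p)^{p-1}$, the bound of
Lemma~\ref{lem:cut} at $D=pn$ satisfies
\begin{equation}\label{eq:capacity}
2^{-k}\theta^{pn-n/2}\ge\big(2^{H(p)-1}\theta^{p-1/2}\big)^n=B^{-n}.
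\end{equation}

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:main}}]
We apply Lemma~\ref{lem:cut} to the messages $0$ and
\[
h=(1+z_1)\cdots(1+z_r).
\]
Their constant coefficients differ, and $\Eval(h)$ has weight $2^{-r}n$.
List the coordinates so that the ones of $\Eval(h)$ come first, and let
$\mathbf y$ consist of $\lfloor pn\rfloor$ ones followed by zeros. Then
$\mathbf y\in\mathcal T^{(n)}_{1/2}(Y|\mathbf 0)$ once $pn\ge1$, and
\[
d(0)=\lfloor pn\rfloor,\qquad d(h)=\big|2^{-r}n-\lfloor pn\rfloor\big|.
\]

If $R>0$, then $k\le(m+1)^r$ forces $r\to\infty$. Both distances are
therefore at most $pn$ for large $j$, and Lemma~\ref{lem:cut}
with~\eqref{eq:capacity} gives $\Tmix\ge B^{-n}$.

If $R=0$, then $k=o(n)$. Put $\gamma=\min\{p,\frac12-p\}>0$. As $r\ge1$, both
distances are at most
$\max\{pn,\frac n2-pn+1\}\le\frac n2-\gamma n+1$. Lemma~\ref{lem:cut} gives
$\Tmix\ge2^{-k}\theta^{1-\gamma n}$, which is at least $\theta^{-\gamma n/2}$
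for large $j$.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:random}}]
Let $f$ be the transmitted message, and let $h$ be as above. By Chebyshev's
inequality, $d(f)\le pn+n^{2/3}$ with probability at least $1-n^{-1/3}$. On
this event, $d(f)$ and $d(f+h)$ are both at most $pn+s$, where
$s=n^{2/3}+2^{-r}n$. We have $s=o(n)$ because $r\to\infty$. The messages $f$
and $f+h$ have different constant coefficients, so Lemma~\ref{lem:cut}
and~\eqref{eq:capacity} give $\Tmix\ge B^{-n}\theta^{s}=B^{-n+o(n)}$.
\end{IEEEproof}

\section{Conclusion}

For RM codes of order at least one and limiting rate below the capacity of
the BSC, the constant coefficient alone forces the Gibbs decoder to have
exponential worst-case mixing time. At positive limiting rate, it does so for
a random channel output with high probability. The argument depends on the
monomial generator matrix and on single-bit updates. It leaves open how
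quickly the chain mixes with other moves, for example when it may add any
codeword of minimum weight, as suggested in~\cite{XKW25} following~\cite{JRK24}.

\end{document}
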